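\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\PP{\mathbb P}
\def\F{\mathcal F}
\def\V{\mathcal V}
\def\I{\mathcal I}
\def\e{\varepsilon}
\def\a{\alpha}
\def\ca{\mathbf 1}
\def\d{\,\mathrm d}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Sharp compactness thresholds on Poisson point clouds]{Sharp compactness thresholds on the regular cells of a Poisson point cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

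\begin{document}

\begin{abstract}
We consider functions on a Poisson point cloud in $\R^d$, $d\ge2$, with bounded $p$-norm and bounded non-local $p$-Dirichlet energy, $1<p<\infty$. For every $1\le q<\infty$ we characterize the vanishing interaction ranges that give compactness in $L^q$ on the regular Voronoi cells, the topology of Caroccia's compactness theorem. For $q=p$ the range must reach the scale at which isolated points disappear, up to an error negligible with respect to the interpoint distance. This leaves a window in which compactness holds although the number of isolated points diverges. If the regularity parameter $\a\le 10^{-3}$ of the cells is kept fixed, the threshold is lower by an explicit multiple of the interpoint distance, which we find by solving an extremal problem for the mean width.
\end{abstract}

\maketitle

\section{Introduction}

Dirichlet energies on random samples are used in clustering and semi-supervised learning, and the study of their continuum limits begins with a compactness theorem. Let $\eta$ be a Poisson point process of intensity $\gamma$ in $\R^d$, $d\geq2$, and let $\eta_\e=\e\eta$. For $1<p<\infty$ and an interaction range $s$, the energy of $u:\eta_\e\to\R$ is
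\begin{equation}\label{eq:energy}
\F_{\e,s}(u;A):=\frac{\e^{2d}}{s^{d+p}}\sum_{x\in\eta_\e\cap A}\ \sum_{y\in\eta_\e\cap B_s(x)}|u(x)-u(y)|^p .
\end{equation}
What a bound on \eqref{eq:energy} implies depends on the size of $s$ relative to $\sigma_\e:=\e(\log\e^{-d})^{1/d}$. Sufficiently far above $\sigma_\e$ one has compactness in the transport topology $TL^p$ (see \cite{GTS}, \cite{ST}). For interactions at distances of order $\e$, the planar case is treated in weaker topologies in \cite{BP} and \cite{BC}, and a quantitative theory on the infinite cluster is developed for $p=2$ in \cite{AV}.

Caroccia \cite{C} studied the intermediate regime $s\sim\beta\sigma_\e$ with $0<\beta<\infty$. He measures the distance to the limit only on the \emph{$\a$-regular} Voronoi cells, those with inradius larger than $\a\e$ and diameter smaller than $\e/\a$, for each fixed $\a>0$. In this topology he obtains compactness in $L^q$ for all $q<p$.

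We determine how far this theorem can be improved. Let $\omega_d$ be the volume of the unit ball, and set
\[
\beta_c:=(\gamma\omega_d)^{-1/d},\qquad s^c_\e:=\beta_c\,\sigma_\e .
\]
As in \cite{C}, we bound the $p$-norm on the unit cube and the energy on a neighborhood of it. Theorem \ref{thm:main} states that, almost surely, compactness in $L^q$ on the regular cells holds as $\e,s\to0$ if and only if
\[
\begin{array}{ll}
s/\e\to\infty, & \text{when } 1\le q<p,\\[2pt]
s\ge s^c_\e-o(\e), & \text{when } q=p,\\[2pt]
s\ge s^c_\e-o(\e)\ \text{ and }\ s\,\e^{d/q-d/p}\to0, & \text{when } p<q<\infty .
\end{array}
\]
For $s=\beta\sigma_\e$, the restriction $q<p$ of \cite{C} is therefore optimal exactly when $\beta<\beta_c$. From $\beta=\beta_c$ on, the admissible exponents are those with $1/q>1/p-1/d$.

The main point is the tolerance $o(\e)$, which is specific to the regular cells. The expected number of isolated points in the unit cube is $\gamma\e^{-d}\exp(-\gamma\omega_d(s/\e)^d)$. It passes from large to small values in a window around $s_\e^c$ of width $\e|\log\e|^{-1+1/d}$, which is much smaller than $\e$. Hence there are ranges for which compactness in $TL^p$ fails while compactness with $q=p$ on the regular cells holds (Corollary \ref{cor:window}). If one value $\a\le10^{-3}$ is fixed, the threshold for $q=p$ is, up to $o(\e)$,
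\begin{equation}\label{eq:tau}
s^c_\e-\tau_\a\,\e,\qquad\text{where}\qquad \tau_\a:=\frac{\omega_{d-1}}{d\,\omega_d}\,\ell_\a,\quad \ell_\a:=\frac{4\a}{1-4\a^4}
\end{equation}
(Theorem \ref{thm:alpha}).

The reason for the shift is the following. Concentration at no energy cost takes place on the finite clusters of the interaction graph. An isolated point has a large cell and is not seen by the topology. A point with a regular cell can be cut off only together with its Voronoi neighbors. This requires a larger empty region, whose additional volume is, to leading order, proportional to the mean width of the cluster. So one has to minimize the mean width among all configurations that generate an $\a$-regular cell. For $\a\le 10^{-3}$ we show that the infimum is approached when the cell is close to a flat circular cone and the nucleus is close to its apex. The cluster then collapses to two points at distance $\ell_\a$.

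The closest earlier results are the following. Mercer and van Gennip \cite{MvG} assume a lower bound on $s$ in terms of the $\infty$-Wasserstein distance between the cloud and its limit measure. For $p<d$ and $p\le q\le dp/(d-p)$ they characterize uniform Sobolev inequalities by the boundedness of $s\,\e^{d/q-d/p}$, and they obtain compactness with exponents above $p$. Our additional condition for $q>p$ is the counterpart of theirs. Finite clusters at high intensity were studied by Alexander \cite{A} and by Penrose and Yang \cite{PY}, whose cluster energy is a multiple of the mean width. In those works the cells are not constrained, and clusters of given cardinality shrink to a point. Our extremal problem is related to Linhart's theorem \cite{L} that segments minimize the mean width for given circumradius, and to its stable version \cite{BH}, but we use neither.

Section \ref{sec:prel} contains the definitions and the statements. In Section \ref{sec:cell} we solve the extremal problem. In Section \ref{sec:stoch} we count the regular points in finite clusters, for all large ranges and all windows at once. In Section \ref{sec:proof} we treat the infinite cluster by the box averaging scheme of \cite{C}, construct the counterexamples, and conclude.

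\section{Preliminaries and main results}\label{sec:prel}

\subsection{General notation}
Throughout, $d\ge2$, $1<p<\infty$ and $1\le q<\infty$. We set $Q=[-1/2,1/2]^d$, and $A$ is an open set containing $Q$. Balls $B_r(x)$ are closed, and $B_r=B_r(0)$. We write $|E|$ for Lebesgue measure and $\#$ for cardinality. The positive constants $C,c$ may depend on the data fixed in each statement, but not on the scales.

\subsection{Poisson point process}
We identify $\eta$ with its support. The graph $G_r$ joins two points of $\eta$ when their distance is at most $r$, and its connected components are called \emph{clusters}. The probability that a ball of radius $r$ is empty is
\[
\Phi(r):=\exp(-\gamma\omega_dr^d).
\]
Besides the Mecke formula \cite{LP}, we use three standard facts.
\begin{itemize}
\item[(P1)] If $T$ is a Poisson or binomial variable with mean at least $\mu$, then $\PP(T<\mu/2)\le e^{-\mu/8}$.
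\item[(P2)] (Wiener's maximal inequality \cite{K}.) If $f\ge0$ is a stationary random field on $\Z^d$, then
\[
\PP\Big(\sup_{k\ge1}k^{-d}\sum_{|J|_\infty\le k}f(J)>t\Big)\le C_d\,\frac{\mathbb E[f(0)]}{t}.
\]
\item[(P3)] (Ergodic theorem \cite{K}.) If $Z\subset\R^d$ is built from $\eta$ in a measurable, translation covariant way, then almost surely $\ca_{\e Z}$ converges weakly* in $L^\infty(Q)$, as $\e\to0$, to the constant $\PP(0\in Z)$. We call this constant the \emph{density} of $Z$.
\end{itemize}

\subsection{$p$-Dirichlet energy}
A \emph{sequence of scales} is a sequence of positive pairs $(\e_n,s_n)\to(0,0)$, with $\e_n<1$. We always write
\[
L_n:=1/\e_n,\qquad r_n:=s_n/\e_n,\qquad r_n^c:=s^c_{\e_n}/\e_n,\qquad\text{so that}\qquad L_n^d\,\Phi(r^c_n)=1 .
\]
A sequence of functions $u_n:\eta_{\e_n}\to\R$ is called \emph{bounded} if
\[
\sup_n\Big\{\F_{\e_n,s_n}(u_n;A)+\e_n^d\sum_{x\in\eta_{\e_n}\cap Q}|u_n(x)|^p\Big\}<\infty .
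\]

\subsection{Main results}
For a locally finite set $X$ and $x\in X$, let $V(x;X)$ be the Voronoi cell with nucleus $x$. The cell and its nucleus are \emph{$\a$-regular} if the cell has inradius larger than $\a$ and diameter smaller than $1/\a$. This notion comes from \cite{BP}. Let $\eta^\a$ be the set of $\a$-regular points of $\eta$, and define
\[
\V^\a_\e:=\e\bigcup_{x\in\eta^\a}V(x;\eta),\qquad \hat u:=\sum_{x\in\eta_\e\cap Q}u(x)\ca_{V(x;\eta_\e)} .
\]

\begin{definition}
A sequence of scales is \emph{$q$-compact} if, for every bounded sequence $u_n$, every subsequence has a further subsequence along which
\begin{equation}\label{eq:conv}
\int_{\V^\a_{\e_n}\cap Q}|\hat u_n-u|^q\d x\to0
\end{equation}
for some $u\in W^{1,p}(Q)$ and all $\a>0$. This is the convergence used in \cite{C}. The sequence of scales is \emph{$(q,\a)$-compact} if the same holds with \eqref{eq:conv} required only for the given $\a$.
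\end{definition}

\begin{theorem}\label{thm:main}
For almost every realization, the following holds for every sequence of scales.
\begin{itemize}
\item[a)] For $q<p$, it is $q$-compact if and only if $s_n/\e_n\to\infty$.
\item[b)] It is $p$-compact if and only if
\begin{equation}\label{eq:crit}
\liminf_{n\to\infty}\frac{s_n-s^c_{\e_n}}{\e_n}\ge0 .
\end{equation}
\item[c)] For $q>p$, it is $q$-compact if and only if \eqref{eq:crit} holds and $s_n\e_n^{d/q-d/p}\to0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:alpha}
Let $0<\a\le10^{-3}$ and let $\tau_\a$ be given by \eqref{eq:tau}. For almost every realization, a sequence of scales is $(p,\a)$-compact if the lower limit in \eqref{eq:crit} is larger than $-\tau_\a$, and it is not $(p,\a)$-compact if this lower limit is smaller than $-\tau_\a$.
\end{theorem}

Theorem \ref{thm:alpha} makes no assertion in the case of equality, and the number $10^{-3}$ is not optimized. Neither point affects Theorem \ref{thm:main}, because $\V^\a_\e$ increases as $\a$ decreases to $0$.

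\begin{corollary}\label{cor:window}
Let $\e_n\to0$ and $r_n=r_n^c-3(r_n^c)^{-1/2}$. Almost surely these scales are $q$-compact whenever $1/q>1/p-1/d$. However, the number of isolated points of $G_{r_n}$ in $L_nQ$ tends to infinity, and there is a bounded sequence $u_n$ with $\|\hat u_n\|_{L^p(Q)}\to\infty$ that has no subsequence converging in $TL^p$.
\end{corollary}

\section{Geometry of a regular cell}\label{sec:cell}

For a finite set $X\subset\R^d$, let
\[
M(X):=\fint_{S^{d-1}}\max_{y\in X}\langle y,\theta\rangle\d\theta
\]
be half of its mean width. It is translation invariant, increasing in $X$, and continuous for the Hausdorff distance. If $0\in X\subset B_R$ and $r\ge2R$, then $X+B_r$ is star-shaped with radial function
\[
\max_{y\in X}\Big(\langle y,\theta\rangle+\sqrt{r^2-|y|^2+\langle y,\theta\rangle^2}\Big)=r+\max_{y\in X}\langle y,\theta\rangle+O(R^2/r).
\]
Therefore, with a constant depending only on $d$ and $R$,
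\begin{equation}\label{eq:volume}
|X+B_r|=\omega_d\big(r+M(X)\big)^d+O(r^{d-2}).
\end{equation}
The range of three real numbers is half the sum of their mutual distances, and $\fint|\theta_1|\d\theta=2\omega_{d-1}/(d\omega_d)$. Hence for the vertex set $T$ of a triangle, possibly degenerate,
\begin{equation}\label{eq:triangle}
M(T)=\frac{\omega_{d-1}}{d\,\omega_d}\cdot\frac{\operatorname{perimeter}(T)}2 .
\end{equation}

The next lemma will produce a long chord in a Voronoi cell from a bound on these perimeters.

\begin{lemma}\label{lem:chord}
Let $0<\kappa\le2\cdot10^{-6}$. Let $X$ be a finite set with at least two points, such that every triangle with vertices in $X$, possibly degenerate, has perimeter at most $4$. Fix $x\in X$ and set $\nu(y):=(y-x)/|y-x|$. Then there are $m_+,m_-\in\R^d$ with $|m_+-m_-|=4\kappa$ and
\begin{equation}\label{eq:calib}
\langle y-m_\pm,\nu(y)\rangle\le1+\kappa^2\qquad\text{for all }y\in X\setminus\{x\}.
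\end{equation}
\end{lemma}

\begin{proof}
If $X\subset B_{1-2\kappa}(m)$ for some $m$, we take $m_\pm=m\pm2\kappa e_1$. So we assume that the circumradius $R$ of $X$ is larger than $1-2\kappa$.

\smallskip
\textbf{Step 1: $X$ is close to a segment.} Write $\diam X=2-2\delta$, with $\delta\ge0$. Suppose that $\delta\ge1/5$. The sides of each triangle are then at most $8/5$ and add up to at most $4$, so their squares add up to at most $2(8/5)^2+(4/5)^2=144/25$. The circumcenter of $X$ is the mean of a probability measure carried by points of $X$ at distance $R$ from it. Sampling three vertices independently from this measure gives $6R^2\le144/25$, a contradiction. Thus $\delta<1/5$.

Choose coordinates in which $\pm(1-\delta)e_1\in X$ and $x_1\ge0$. Write $y=(y_1,y^\perp)$ and $g(y):=1-|y_1|$. The distances $d_\pm$ from $y\in X$ to $\pm(1-\delta)e_1$ satisfy $d_\pm\le2-2\delta$ and $d_++d_-\le2+2\delta$. Hence $g(y)\ge\delta$ and
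\[
|y|^2=\tfrac12(d_+^2+d_-^2)-(1-\delta)^2\le(1-\delta)^2+8\delta^2\le1-\delta/5 .
\]
In particular $|y|\le1$, and $R>1-2\kappa$ gives $\delta<20\kappa$. Moreover $y$ lies in the ellipsoid of revolution with semi-axes $1+\delta$ and $2\sqrt\delta$, so $|y^\perp|^2\le 4\delta\big(1-y_1^2/(1+\delta)^2\big)\le8\delta(\delta+g(y))$. Thus
\begin{equation}\label{eq:thin}
|y^\perp|\le2\sqrt\delta,\qquad |y^\perp|\le4\sqrt{\delta g(y)}\le4g(y)\qquad\text{for all }y\in X .
\end{equation}

\smallskip
\textbf{Step 2: a line of candidates.} Set $h:=g(x)$ and $\lambda:=\max\{1-200h,0\}$. For $y\ne x$ we abbreviate $\nu=\nu(y)$, $g=g(y)$, and
\[
t:=|y-x|,\qquad S:=|\nu_2|,\qquad a:=\langle y,\nu\rangle,\qquad \Gamma:=1+\kappa^2-a+\lambda\kappa^2\nu_1 .
\]
Note that $\Gamma\ge1-a\ge0$. The point $\lambda\kappa^2e_1+\mu e_2$ satisfies the inequalities \eqref{eq:calib} exactly when $-\mu\nu_2\le\Gamma$ for all $y$. These values of $\mu$ form a closed interval containing $0$, and it suffices to show that its length is at least $4\kappa$. If it is shorter, there are $y,y'$ with $\nu_2>0>\nu_2'$ and
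\begin{equation}\label{eq:contra}
\frac{\Gamma}{S}+\frac{\Gamma'}{S'}<4\kappa,
\end{equation}
where primes refer to $y'$. We derive a contradiction. Each estimate proved for $y$ holds for $y'$ as well.

By \eqref{eq:contra}, $1-a\le\Gamma<4\kappa S$. So $|\nu-y|^2\le2(1-a)<8\kappa$, which gives $|\nu-y|<0.004$. By \eqref{eq:thin}, $|\nu^\perp|<1/50$, and therefore $|\nu_1|>0.999$. Using \eqref{eq:thin} again,
\begin{equation}\label{eq:a}
a\le(1-g)|\nu_1|+4g/50\le|\nu_1|-g/2 .
\end{equation}
Since $1-|\nu_1|\ge S^2/2$, we get $S^2/2+g/2\le1-a<4\kappa S$, that is,
\begin{equation}\label{eq:small}
S<8\kappa,\qquad g<8\kappa S .
\end{equation}
Because $\nu_2$ and $\nu_2'$ have opposite signs,
\begin{equation}\label{eq:pair}
tS+t'S'=y_2-y_2'\le4(g+g').
\end{equation}
By \eqref{eq:small} and \eqref{eq:pair}, $\min\{t,t'\}<32\kappa$. As $h\le g+t$ and $h\le g'+t'$, it follows that $h\le33\kappa$. In particular $\lambda=1-200h$.

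\smallskip
\textbf{Step 3: $\nu_1$ and $\nu_1'$ are positive.} If $\nu_1<0$, then $y_1<-0.99$, while $x_1=1-h>0.99$. So $t\ge1$, and by \eqref{eq:thin} and $\delta\le g$,
\[
S\le|y^\perp|+|x^\perp|\le4g+4\sqrt{gh}.
\]
Since $16\kappa\sqrt{gh}\le0.32\,g+200\kappa^2h$, we obtain from \eqref{eq:a}
\[
4\kappa S\le g/2+200\kappa^2h\le(1-a)+(1-\lambda)\kappa^2\le\Gamma .
\]
This contradicts \eqref{eq:contra}.

\smallskip
\textbf{Step 4: conclusion.} Now $\Gamma\ge\kappa^2$, so $S>\kappa/4$. By \eqref{eq:pair},
\[
h\le g+t\le17(g+g')/\kappa .
\]
The Cauchy--Schwarz inequality gives $(1-\kappa^2)\nu_1+2\kappa S\le1+\kappa^2$. Together with \eqref{eq:a}, this yields
\[
\Gamma=\big[1+\kappa^2-(1-\kappa^2)\nu_1\big]+(\nu_1-a)-200\kappa^2h\nu_1\ge2\kappa S+\frac g2-200\kappa^2h .
\]
Since $S,S'\in(\kappa/4,8\kappa)$, we conclude that
\[
\frac{\Gamma}{S}+\frac{\Gamma'}{S'}-4\kappa\ge\frac{g+g'}{16\kappa}-1600\kappa h\ge(g+g')\Big(\frac1{16\kappa}-27200\Big)\ge0 .
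\]
This contradicts \eqref{eq:contra} and proves the lemma.
\end{proof}

\begin{proposition}\label{prop:width}
For $0<\a\le10^{-3}$,
\[
\inf\{M(X)\ :\ X\text{ finite, and }V(x;X)\text{ is $\a$-regular for some }x\in X\}=\tau_\a .
\]
\end{proposition}

\begin{proof}
\textbf{Lower bound.} Let $V=V(0;X)$ be $\a$-regular, and suppose that $M(X)\le\tau_\a$. Set $\kappa:=2\a^2$ and $\Lambda:=\ell_\a/2=2\a/(1-\kappa^2)$. By \eqref{eq:triangle}, all triangles in $X$ have perimeter at most $4\Lambda$. Lemma \ref{lem:chord}, applied to $X/\Lambda$, gives points $m_\pm$ with
\[
|m_+-m_-|=4\kappa\Lambda,\qquad |y|-\langle m_\pm,\nu(y)\rangle\le(1+\kappa^2)\Lambda\quad\text{for all }y\in X\setminus\{0\}.
\]
The cell is $V=\{\xi:2\langle\xi,\nu(y)\rangle\le|y|\text{ for all }y\in X\setminus\{0\}\}$. It contains a ball $B_\a(z)$, so $2\langle z,\nu(y)\rangle+2\a\le|y|$. Hence
\[
\langle2z-m_\pm,\nu(y)\rangle\le(1+\kappa^2)\Lambda-2\a=2\kappa^2\Lambda .
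\]
It follows that the two points
\[
z_\pm:=z+\frac{\a}{2\kappa^2\Lambda}(2z-m_\pm)
\]
belong to $V$. Their distance is $2\a/\kappa=1/\a$, which contradicts $\diam V<1/\a$.

\smallskip
\textbf{Upper bound.} Let $\a'$ be slightly larger than $\a$. Consider the right circular cone with base of diameter $1/\a'$ and height $\ell_{\a'}/2$. Its base angle $\phi$ satisfies $\tan(\phi/2)=2\a'^2$, so its inradius is $\a'$. Its diameter is $1/\a'$. Replacing the base by a slightly larger polytope, we obtain an $\a$-regular pyramid $P$ with the same apex and height.

For $x$ in the interior of $P$, let $X$ consist of $x$ and of its reflections in the hyperplanes of the facets of $P$. Then $V(x;X)=P$. As $x$ tends to the apex, $X$ tends to a pair of points at distance $\ell_{\a'}$, and $M(X)\to\tau_{\a'}$ by \eqref{eq:triangle}. Finally let $\a'\downarrow\a$.
\end{proof}

\section{Stochastic geometry of the finite clusters}\label{sec:stoch}

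A subset of $\Z^d$ is \emph{connected} if it is connected by steps of Euclidean length $1$, and \emph{diagonally connected} if steps with $|J-J'|_\infty=1$ are allowed. For a finite connected set $U$, its \emph{filling} $\overline U$ is the complement of the infinite connected component of $\Z^d\setminus U$. For $H\subset\Z^d$, let $\partial H$ be the set of indexes outside $H$ at distance $1$ from $H$. We use the known fact that $\partial\overline U$ is diagonally connected (see \cite[Lemma 2.1]{DP} and \cite{T}).

For an integer $b\ge1$, consider the boxes $Q_J:=b(J+[0,1)^d)$, $J\in\Z^d$. The index $J$ is \emph{bad} if $Q_J$ contains fewer than $\gamma b^d/2$ points of $\eta$. A \emph{hole} is a maximal set among the fillings of the connected components of bad indexes. An index is \emph{free} if it lies in no hole. If the hole $H$ is the filling of the component $U$, we put $\rho(H):=\#U$, and $\rho_b(J):=\rho(H)$ for $J\in H$. For free $J$ we put $\rho_b(J):=0$. Note that $H$ lies in a cube with $\rho(H)$ indexes per side.

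\begin{lemma}\label{lem:holes}
For $b$ larger than a constant depending on $d$ and $\gamma$, the following hold.
\begin{itemize}
\item[a)] Almost surely every bad index lies in a hole, the boundaries of the holes consist of free indexes, and the free indexes form an infinite diagonally connected set.
\item[b)] $\PP(\rho_b(J)=m)\le e^{-\gamma b^dm/10}$ for all $m\ge1$.
\end{itemize}
Moreover, almost surely, for all sufficiently large $b$ and all $k\ge1$,
\begin{equation}\label{eq:holes}
\sum_{|J|_\infty\le k,\ \rho_b(J)\ge1}\exp\big(\gamma b^d\rho_b(J)/20\big)\le k^d .
\end{equation}
\end{lemma}

\begin{proof}
Indexes are bad independently, with probability at most $e^{-\gamma b^d/8}$ by (P1). There are at most $C^m$ connected sets of cardinality $m$ whose filling contains a given $J$. For large $b$, the probability that one of them is entirely bad is at most $e^{-\gamma b^dm/10}$. So almost surely the bad components are finite and each index lies in finitely many of their fillings. Thus every bad index lies in a hole, and b) holds.

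Let $U\ne U'$ be bad components. Each lies in one component of the complement of the other. If one of these two components is finite, the fillings are nested. Otherwise the fillings are disjoint. They are then also not adjacent, because an index of $\overline U$ adjacent to the complement of $\overline U$ belongs to $U$. Hence distinct holes are disjoint and not adjacent, and their boundaries are free. A path between free indexes can be rerouted along the boundaries of the holes that it meets. The complement of a large cube is infinite and connected, so it cannot be covered by holes. This proves a).

By b), the field summed in \eqref{eq:holes} has mean at most $2e^{-\gamma b^d/20}$. So \eqref{eq:holes} follows from (P2) and the Borel--Cantelli lemma.
\end{proof}

From now on, to a large radius $r$ we associate $b:=\lfloor r/(2\sqrt d)\rfloor$. Points in equal or diagonally adjacent boxes are then joined in $G_r$. In particular all the points of the free boxes lie in one infinite cluster. For a hole $H$ we set $E(H):=\bigcup_{J\in H}Q_J$.

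\begin{lemma}\label{lem:exit}
Let $x\in E(H)$ and $x'\notin E(H)$ with $|x-x'|\le r$. Then for some $J\in\partial H$ the box $Q_J$ is contained in $B_r(x)$ or in $B_r(x')$. Consequently, every finite cluster is contained in $E(H)$ for a single hole $H$. This remains true if one point is added to $\eta$ and the holes are left unchanged.
\end{lemma}

\begin{proof}
The segment $[x,x']$ contains a point $\xi$ of the topological boundary of $E(H)$. The indexes whose closed boxes contain $\xi$ form a connected set that meets both $H$ and its complement. So one of them lies in $\partial H$. Its box has diameter at most $r/2$, and one of $x,x'$ is within $r/2$ of $\xi$. This proves the first claim. A cluster that meets a free box is infinite, and by the first claim so is a cluster that meets both $E(H)$ and its complement.
\end{proof}

Let $\pi_\a(r)$ be the probability that, in $\eta\cup\{0\}$, the origin is $\a$-regular and its cluster at radius $r$ is finite. The division by diameter and the use of empty half-balls in the next proof are standard for random geometric graphs (see \cite{P}).

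\begin{lemma}\label{lem:palm}
For $0<\a\le10^{-3}$ and all large $r$, we have $\pi_\a(r)\le e^{Cr^{d-2}}\,\Phi(r+\tau_\a)$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the cluster of the origin, and let $\Delta$ be its diameter in the maximum norm. We distinguish three cases, with large constants $K$ and $R$.

If $Kr<\Delta<\infty$, then $\rho_b(0)\ge K$ by Lemma \ref{lem:exit}. By Lemma \ref{lem:holes} b), this has probability at most $\Phi(2r)$ if $K$ is large enough.

Let $R<\Delta\le Kr$. At the price of a factor $d$, we assume that $\Delta$ is attained in the first coordinate. Let $x^-,x^+\in\mathcal C$ have minimal and maximal first coordinate, and let $x^*\in\mathcal C$ have maximal second coordinate. The sets
\[
B_r(x^-)\cap\{\xi_1<x_1^-\},\quad B_r(x^+)\cap\{\xi_1>x_1^+\},\quad B_r(x^*)\cap\{\xi_2>x^*_2,\ x_1^-\le\xi_1\le x_1^+\}
\]
are disjoint and contain no point of $\eta$. For $r\ge R$ their total volume is at least $\omega_dr^d+c_dRr^{d-1}$. We apply the Mecke formula to the three points, which lie in $[-Kr,Kr]^d$ and may coincide with each other or with $0$. The probability of this case is then at most $Cr^{3d}e^{-\gamma c_dRr^{d-1}}\Phi(r)$. If $R$ is large enough, this is at most $\Phi(r+\tau_\a)$ for large $r$.

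Finally let $\Delta\le R$. Put $R':=\max\{\sqrt dR,2/\a\}$ and $X:=\{0\}\cup(\eta\cap B_{R'})$. For $r\ge2R'$ we have $\mathcal C=X$, so $(X+B_r)\setminus B_{R'}$ contains no point of $\eta$. The convex sets $V(0;X)$ and $V(0;\eta\cup\{0\})$ agree in $B_{1/\a}$, and the second is contained in the interior of this ball. So they coincide, and Proposition \ref{prop:width} gives $M(X)\ge\tau_\a$. Conditioning on $X$ and using \eqref{eq:volume}, we bound the probability of this case by $e^{Cr^{d-2}}\Phi(r+\tau_\a)$.
\end{proof}

In the other direction, every finite configuration occurs as a cluster, up to a small perturbation, at the rate given by its mean width.

\begin{lemma}\label{lem:copies}
Let $X$ be a nonempty finite set. Almost surely, for all sufficiently large $r$ and all $L\ge1$, the graph $G_r$ has at least
\[
\big\lfloor L^d\,\Phi\big(r+M(X)+r^{-1/2}\big)\big\rfloor
\]
clusters that lie in $\frac L2Q$ and are obtained from a translate of $X$ by moving each point by at most $1/r$.
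\end{lemma}

\begin{proof}
Assume $0\in X$. Set $k:=\#X$ and $\psi(r):=\Phi(r+M(X)+r^{-1/2})$. Let $t=\sqrt j$, with $j$ a large integer, and let $r\in[\sqrt{j-1},t]$.

For $\xi\in4t\Z^d$, consider the event that $\eta$ has exactly one point in each ball $B_{1/t}(\xi+x)$, $x\in X$, and no other point in $\xi+X+B_{t+1/t}$. These events do not depend on $r$, they are independent, and each produces a cluster of $G_r$ of the required shape. By \eqref{eq:volume} and $t-r\le1/t$, their probability is
\[
P_t=(\gamma\omega_dt^{-d})^ke^{-\gamma|X+B_{t+1/t}|}\ge t^{-dk}\exp\big(ct^{d-3/2}-Ct^{d-2}\big)\psi(r)\ge e^{c\sqrt t}\,\psi(r).
\]
Let $T_i$ be the number of $\xi\in2^iQ$ for which the event occurs. Its mean is at least $\mu_i:=(2^i/(8t))^dP_t$. By (P1), the probability that $T_i<\mu_i/2$ for some $i$ with $\mu_i\ge t$ is at most $Ce^{-t/8}$. This is summable in $j$, so almost surely it does not happen for large $j$.

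There is nothing to prove unless $L^d\psi(r)\ge1$, and in that case $L\ge e^{cr^d}$. Choose $i$ with $L/8<2^i\le L/4$. For large $t$,
\[
\mu_i\ge(64t)^{-d}e^{c\sqrt t}L^d\psi(r)\ge tL^d\psi(r).
\]
Hence $T_i\ge L^d\psi(r)$, and the corresponding clusters lie in $\frac L2Q$.
\end{proof}

Let $N_\a(L,r)$ be the number of points of $\eta^\a\cap LQ$ that lie in finite clusters of $G_r$.

\begin{proposition}\label{prop:count}
Let $0<\a\le10^{-3}$ and $\zeta>0$. Almost surely, for all sufficiently large $r$ and all $L\ge1$,
\begin{equation}\label{eq:count}
\big\lfloor L^d\,\Phi(r+\tau_\a+\zeta)\big\rfloor\le N_\a(L,r)\le L^d\,\Phi(r+\tau_\a-\zeta).
\end{equation}
The lower bound also holds for the number of clusters that lie in $\frac L2Q$, meet $\eta^\a$, and have at most $k=k(d,\a,\zeta)$ points.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:width}, there is a finite set $X$ with an $\a$-regular cell and $M(X)<\tau_\a+\zeta/2$. A bounded polytope with nonempty interior depends continuously on its defining half-spaces. So the cell stays $\a$-regular after a small perturbation of $X$, and it is not affected by points at distance larger than $2/\a$ from its nucleus. Lemma \ref{lem:copies} now gives the lower bounds, with $k=\#X$.

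By the Mecke formula, the mean number of $\a$-regular points in finite clusters per unit cube is $\gamma\pi_\a(r)$. By (P2) and Lemma \ref{lem:palm}, for large $r$,
\[
\PP\Big(\sup_{L\ge1}L^{-d}N_\a(L,r)>\Phi(r+\tau_\a-\zeta/2)\Big)\le\frac{C\pi_\a(r)}{\Phi(r+\tau_\a-\zeta/2)}\le e^{-cr^{d-1}} .
\]
We apply the Borel--Cantelli lemma along $r\in\frac\zeta2\N$. The upper bound for the other radii follows because $N_\a(L,r)$ is non-increasing in $r$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:alpha}}\label{sec:proof}

We fix a realization for which the conclusions of Lemma \ref{lem:holes} hold, and those of Proposition \ref{prop:count} hold for all rational $\zeta$ and $\a$, as well as for the value of $\a$ in Theorem \ref{thm:alpha}. We also require that $\#(\eta\cap B_r)=O(r^d)$ as $r\to\infty$, and that (P3) holds for the countably many sets used below. These conditions have probability one and do not involve the scales. Constants may now depend on the realization and on the bound for $u_n$.

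We first show that the infinite cluster is no obstruction. As in \cite{C}, we average on boxes and extend by constants in the holes.

\begin{lemma}\label{lem:approx}
Let $r_n\to\infty$ and let $u_n$ be bounded. There are functions $v_n:Q\to\R$ with the following properties.
\begin{itemize}
\item[a)] Every subsequence of $v_n$ has a further subsequence that converges to some $u\in W^{1,p}(Q)$, in $L^q(Q)$ for all $q$ with $1/q>1/p-1/d$.
\item[b)] Let $\a>0$. Let $Z_n$ be the part of $\V^\a_{\e_n}\cap Q$ covered by the cells whose unscaled nucleus lies in $L_nQ$ and in an infinite cluster of $G_{r_n}$. For $q\ge p$ and large $n$,
\[
\|\hat u_n-v_n\|_{L^q(Z_n)}\le C\big(s_n+\e_n|\log\e_n|^{d+1}\big)\,\e_n^{d/q-d/p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We take $n$ large and drop it from the scales. We write $f(x):=u_n(\e x)$ for $x\in\eta$. Let $s':=\e b$, which is comparable to $s$, and let $\I:=\{J:|J|_\infty\le1/(2s')+4\}$. By \eqref{eq:holes} with $k=\lceil1/s'\rceil$,
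\begin{equation}\label{eq:rho}
\rho_{\max}:=\max_{\I}\rho_b\le Cr^{-d}\log L,\qquad s^d\sum_{J\in\I}\rho_b(J)^j\to0\quad\text{for every }j\ge1 .
\end{equation}
Only the holes that meet $\I$ are considered below. For such a hole $H$, let $H^+$ be the set of indexes whose boxes come within distance $r$ of $E(H)$. Then $\partial H\subset H^+$ and $\#H^+\le C\rho(H)^d$, and each index lies in at most $C$ of the sets $H^+$. By \eqref{eq:rho}, $s\rho_{\max}\to0$. So $\e Q_J\subset A$ for all $J$ in $\I$ or in some $H^+$. Define
\[
e(J):=\sum_{x\in\eta\cap Q_J}\ \sum_{y\in\eta\cap B_r(x)}|f(x)-f(y)|^p,\qquad e(H):=\sum_{J\in H^+}e(J).
\]
The energy bound gives
\begin{equation}\label{eq:E}
\mathcal E:=\sum_{J\in\I}e(J)+\sum_He(H)\le Cr^ds^p\e^{-d}.
\end{equation}

For free $J$, let $w(J)$ be the average of $f$ on $\eta\cap Q_J$. On a hole $H$ put $w:=w(J_H)$, for a chosen $J_H\in\partial H$. If $J,J'$ are free and diagonally adjacent, Jensen's inequality gives $|w(J)-w(J')|^p\le Cr^{-2d}e(J)$. Following a simple diagonal path in $\partial H$, we get
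\begin{equation}\label{eq:bdry}
|w(J)-w(J_H)|^p\le C\rho(H)^{d(p-1)}r^{-2d}e(H)\qquad\text{for }J\in\partial H .
\end{equation}
Two adjacent indexes are both free, or lie in the same hole, or lie in a hole and in its boundary. Therefore
\begin{equation}\label{eq:lattice}
\sum_{\substack{J,J'\in\I\\|J-J'|=1}}\frac{|w(J)-w(J')|^p}{\max\{1,\rho_b(J),\rho_b(J')\}^{dp}}\le Cr^{-2d}\mathcal E .
\end{equation}
Let $v_n$ be the multilinear interpolation of the values $v_n(s'J)=w(J)$.

\smallskip
\textbf{Proof of a).} On each cube of the grid $s'\Z^d$, let $\varrho_n$ be the maximum of $1$ and of the values of $\rho_b$ at its vertices. By \eqref{eq:rho}, $\varrho_n\to1$ in every $L^j(Q)$, $j<\infty$. By \eqref{eq:E} and \eqref{eq:lattice},
\[
\int_Q\varrho_n^{-dp}|\nabla v_n|^p\d x\le Cs^{d-p}r^{-2d}\mathcal E\le C .
\]
By H\"older's inequality, $\nabla v_n$ is bounded in $L^m(Q)$ for every $m\in(1,p)$. The grid cubes in $\frac12Q$ whose vertices are all free cover a set of measure at least $2^{-d-1}$, again by \eqref{eq:rho}. On this set the integral of $|v_n|^p$ is at most $C\e^d\sum_{\eta\cap LQ}|f|^p\le C$. By Poincar\'e's inequality, $v_n$ is bounded in $W^{1,m}(Q)$.

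Rellich's theorem, with $m$ close to $p$, gives the stated convergence to some $u$ along a subsequence. Since $\varrho_n^{-d}\to1$ boundedly and in measure, $\varrho_n^{-d}\nabla v_n$ converges weakly to $\nabla u$ in $L^m$. This sequence is bounded in $L^p$, so $u\in W^{1,p}(Q)$.

\smallskip
\textbf{Proof of b).} Let $\mathcal R$ be the set of points of $\eta^\a\cap LQ$ that lie in an infinite cluster. For $x\in\mathcal R$ set
\[
D(x):=\sup_{\e V(x;\eta)}|f(x)-v_n| .
\]
We may assume $b\ge1/\a$. Since the cells have disjoint interiors, each box then contains at most $Cr^d$ regular points. Let $x\in\mathcal R\cap Q_J$. We compare both $f(x)$ and $v_n$ with $w(J)$.

The set $\e V(x;\eta)$ lies in $s'(J+[-1,2]^d)$. On it, $|v_n-w(J)|^p$ is bounded by $C$ times the sum of $|w(I)-w(I')|^p$ over adjacent $I,I'\in J+[-1,2]^d$. By \eqref{eq:lattice}, these terms add up over $\mathcal R$ to at most $Cr^{-d}(1+\rho_{\max}^{dp})\mathcal E$.

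For a free index $J$, Jensen's inequality gives
\begin{equation}\label{eq:free}
\sum_{y\in\eta\cap Q_J}|f(y)-w(J)|^p\le Cr^{-d}e(J).
\end{equation}

Now let $J$ lie in a hole $H$. The cluster of $x$ leaves $E(H)$. By Lemma \ref{lem:exit}, $x$ is joined to a point in a box of $\partial H$ by a path whose vertices lie in boxes of $H^+$. A shortest such path has at most two vertices in each box, so its length is at most $C\rho(H)^d$. Together with \eqref{eq:free} and \eqref{eq:bdry}, this gives
\[
|f(x)-w(J)|^p\le C\rho(H)^{d(p-1)}e(H).
\]
There are at most $Cr^d\rho(H)^d$ regular points in $E(H)$. Adding the three contributions and using \eqref{eq:E},
\[
\e^d\sum_{x\in\mathcal R}D(x)^p\le Cs^p\big(1+r^{2d}\rho_{\max}^{dp}\big)\le C\big(s+\e(\log L)^{d+1}\big)^p .
\]
For the last inequality we used \eqref{eq:rho}. Since $dp\ge2$, it gives $r^{2d}\rho_{\max}^{dp}\le C(\log L)^{dp}$, and it shows that $\rho_{\max}=0$ unless $s\le C\e\log L$. Finally, for $q\ge p$,
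\[
\|\hat u_n-v_n\|_{L^q(Z_n)}\le C\e^{d/q}\Big(\sum_{\mathcal R}D^q\Big)^{1/q}\le C\e^{d/q}\Big(\sum_{\mathcal R}D^p\Big)^{1/p},
\]
which proves b).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorems \ref{thm:main} and \ref{thm:alpha}]
Each of the sufficient conditions implies $r_n\to\infty$. Let $u_n$ be bounded, and pass to a subsequence with limit $u$ as in Lemma \ref{lem:approx} a). This choice does not depend on $\a$. For Theorem \ref{thm:main} it is enough to prove \eqref{eq:conv} for rational $\a\le10^{-3}$.

In case c), the conditions $r_n\to\infty$ and $r_n\e_n^{1+d/q-d/p}\to0$ force $1/q>1/p-1/d$. This inequality is obvious for $q\le p$. So in all cases $u\in L^q(Q)$ and $v_n\to u$ in $L^q(Q)$. Moreover the bound in Lemma \ref{lem:approx} b), with exponent $\max\{p,q\}$, tends to zero. Hence $\|\hat u_n-u\|_{L^q(Z_n)}\to0$.

The rest of $\V^\a_{\e_n}\cap Q$ consists of two parts. The first is covered by cells with nucleus outside $Q$. It has measure at most $C\e_n$ and $\hat u_n=0$ almost everywhere on it, so it is negligible. The second, which we call $Z_n'$, is covered by the cells of the points counted by $N_\a(L_n,r_n)$.

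Let $q<p$. By \eqref{eq:count}, $|Z_n'|\le C\Phi(r_n-1)\to0$. Regular cells have volume at most $C\e_n^d$, so $\|\hat u_n\|_{L^p(Z_n')}\le C$. Thus
\[
\|\hat u_n-u\|_{L^q(Z_n')}\le C|Z_n'|^{1/q-1/p}\to0 .
\]
In the remaining cases, including Theorem \ref{thm:alpha}, we have $\liminf(r_n-r_n^c)>-\tau_\a$. For a small rational $\zeta$ and large $n$, \eqref{eq:count} gives
\[
N_\a(L_n,r_n)\le L_n^d\,\Phi(r_n+\tau_\a-\zeta)<L_n^d\,\Phi(r_n^c)=1 .
\]
So $Z_n'$ is empty.
\end{proof}

\begin{proof}[Proof of necessity in Theorems \ref{thm:main} and \ref{thm:alpha}]
In each case we define non-negative functions $u_n$ along a subsequence, and set $u_n=0$ for the other $n$.

\smallskip
\textbf{Theorem \ref{thm:alpha}.} Suppose that $r_n\le r_n':=r_n^c-\tau_\a-\zeta$ along a subsequence, with $\zeta>0$ rational. We have $r_n'\to\infty$ and $L_n^d\Phi(r_n'+\tau_\a+\zeta)=1$. By Proposition \ref{prop:count}, for large $n$ the graph $G_{r_n'}$ has a cluster $\mathcal C_n\subset\frac{L_n}2Q$ with at most $k$ points, one of which is $\a$-regular. Set
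\[
u_n:=\e_n^{-d/p}\ca_{\e_n\mathcal C_n}.
\]
Its energy is zero because $r_n\le r_n'$, and $\e_n^d\sum|u_n|^p\le k$. The scaled cell $W_n$ of the regular point lies in $\V^\a_{\e_n}\cap Q$, and $|W_n|\to0$. For every $u\in L^p(Q)$,
\[
\|\hat u_n-u\|_{L^p(W_n)}\ge(\omega_d\a^d)^{1/p}-\|u\|_{L^p(W_n)}\longrightarrow(\omega_d\a^d)^{1/p}>0 .
\]
So no further subsequence converges.

\smallskip
\textbf{Condition \eqref{eq:crit}.} For $q\ge p$, $q$-compactness implies $(p,\a)$-compactness for all $\a$. By the previous case, $\liminf(r_n-r_n^c)\ge-\tau_\a$ for all rational $\a\le10^{-3}$. Letting $\a\to0$ gives \eqref{eq:crit}.

\smallskip
\textbf{The condition in a).} Suppose that $r_n$ is bounded along a subsequence, and let $\a=10^{-3}$. For an integer $R$, let $Z^{\rm fin}$ and $Z^{\infty}$ be the unions of the $\a$-regular cells of $\eta$ whose nucleus lies in a finite, respectively infinite, cluster of $G_R$. By \eqref{eq:count}, the density of $Z^{\rm fin}$ is positive for large $R$ and tends to zero as $R\to\infty$. The sum of the two densities is the density of $\V^\a_1$, which does not depend on $R$. So we can fix $R$ larger than all the $r_n$ in the subsequence, with both densities positive.

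Let $u_n(\e_nx)=1$ if $x$ lies in a finite cluster of $G_R$, and $u_n(\e_nx)=0$ otherwise. This sequence is bounded and has zero energy. Suppose that \eqref{eq:conv} holds along a further subsequence. The cells with nucleus outside $Q$ being negligible, we get
\[
\int_{\e_nZ^{\rm fin}\cap Q}|1-u|\d x\to0,\qquad\int_{\e_nZ^{\infty}\cap Q}|u|\d x\to0 .
\]
By (P3), $u=1$ and $u=0$ almost everywhere in $Q$, a contradiction.

\smallskip
\textbf{The second condition in c).} We may assume \eqref{eq:crit}, so that $r_n\to\infty$. Suppose that $s_n\e_n^{d/q-d/p}\ge c$ along a subsequence. Fix $x_0\in\eta^\a$, with $\a=10^{-3}$, and set
\[
u_n:=s_n\e_n^{-d/p}\ca_{\{\e_nx_0\}} .
\]
Since $\#(\eta\cap B_{r_n}(x_0))\le Cr_n^d$, the sequence is bounded. Also $\|\hat u_n\|_{L^p(Q)}\le Cs_n\to0$. As $\V^\a_1$ has positive density, (P3) shows that the only possible limit in \eqref{eq:conv} is $u=0$. But
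\[
\|\hat u_n\|_{L^q(\V^\a_{\e_n}\cap Q)}\ge(\omega_d\a^d)^{1/q}s_n\e_n^{d/q-d/p}
\]
stays away from zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:window}]
Compactness follows from Theorem \ref{thm:main}. For large $n$ we have $r_n+r_n^{-1/2}\le r_n^c-(r_n^c)^{-1/2}$. Lemma \ref{lem:copies} with $X=\{0\}$ therefore gives at least $\lfloor\exp(c(r_n^c)^{d-3/2})\rfloor$ isolated points in $\frac{L_n}2Q$.

Let $x_n$ be one of them, and let $u_n:=\e_n^{-d/p}\ca_{\{\e_nx_n\}}$. This sequence is bounded. The cell of $x_n$ contains $B_{r_n/2}(x_n)$, so $\|\hat u_n\|^p_{L^p(Q)}\ge\omega_d(r_n/2)^d\to\infty$. Convergence in $TL^p$ implies that $|u_n|^p$ is uniformly integrable with respect to the normalized counting measures of $\eta_{\e_n}\cap Q$, and this fails along every subsequence.
\end{proof}

\begin{remark}
For $q<p$ there is no analogue of Corollary \ref{cor:window}: almost surely, for bounded sequences, \eqref{eq:conv} for all $\a$ implies $\hat u_n\to u$ in $L^q(Q)$. Indeed, let $q<m<p$. H\"older's inequality gives
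\[
\|\hat u_n\|^m_{L^m(Q)}\le\Big(\e_n^d\sum_{\eta_{\e_n}\cap Q}|u_n|^p\Big)^{m/p}\Big(\e_n^d\sum_{x\in\eta\cap L_nQ}|V(x;\eta)|^{\frac p{p-m}}\Big)^{1-m/p}.
\]
The last factor is bounded by the ergodic theorem, since the volume of the typical Poisson--Voronoi cell has all moments. By (P3), $\lim_{\a\to0}\lim_n|Q\setminus\V^\a_{\e_n}|=0$, and H\"older's inequality on $Q\setminus\V^\a_{\e_n}$ concludes. Thus the restriction to regular cells has an effect only from $q=p$ on.
\end{remark}

\end{document}
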